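# Sharp limits to strongly consistent estimation of a random Hurst function which jumps upward at a stopping time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ayache and Bouly showed that the Hölder continuous random Hurst function $H$ of a moving average multifractional process $X$ can be estimated uniformly and almost surely from the values $X(k/N)$. We determine how much of this survives a discontinuity. Suppose that $H$ is Hölder continuous on each side of a stopping time $\tau$, at which it jumps upward by $\Delta$ from a value other than $1/2$. For every $c>1/2$, uniform strong consistency can be retained at distance more than $c/(\Delta N)$ from $\tau$. We construct a randomized stopping time of the driving Brownian motion for which no estimator achieves this with $c<1/2$. When $\tau$ is instead chosen in advance, independently of the driving noise, the distance becomes $c\log\log N/(\Delta N\log N)$, and the critical value of $c$ is again $1/2$. The same thresholds govern the almost sure estimation of $\tau$.

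**Key Words.** Random Hurst function, stopping time, lower bounds, strong consistency, rational approximation.

**Mathematics Subject Classification (2020).** 60G22, 62G05, 60G40, 41A20.

## 1 Introduction and background

We work on a probability space with a complete filtration $(\mathcal F_s)_{s\in\mathbb R}$, for which $B$ is a standard Brownian motion. Let $H$ be a progressively measurable process with values in a deterministic interval $[\underline H,\overline H]\subset(0,1)$. The Moving Average Multifractional Process with Random Exponent (MAMPRE), introduced in [3], is the Itô integral
$$X(t):=\int_{-\infty}^t\Big((t-s)^{H(s)-1/2}-(-s)_+^{H(s)-1/2}\Big)\,dB(s).\tag{1.1}$$
A constant $H$ gives Fractional Brownian Motion. More generally, $H$ prescribes the local roughness of the paths [1, 10], so one wishes to recover it from the data $\mathbf X_N:=(X(k/N))_{0\le k\le N}$.

For random $H$ this was first done by Ayache and Bouly [2]. They assume that, for deterministic $\gamma\in(0,1)$ and $\rho>0$,
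$$|H(s)-H(s')|\le\rho|s-s'|^\gamma\quad\text{for all }s,s'\in[-1,1].\tag{1.2}$$
Their estimator converges uniformly on $[0,1]$, almost surely and at a polynomial rate, however $H$ depends on the past of $B$. Still under a Hölder condition, Mies and Wilkens [11] have since obtained the pointwise rate $N^{-\gamma/(2\gamma+1)}$ and tests of constancy.

Our goal is to find how far the theorem of [2] extends when $H$ jumps at a time $\tau$. Uniform convergence can then only be expected outside a neighborhood of $\tau$, and the question is how small this neighborhood can be. In the setting of [2], the natural assumption is that $\tau$ is a stopping time.

Changes of a Hurst exponent at deterministic times have been studied in other Gaussian models [4, 5, 7]. For instance, Bibinger [7] locates such a change with error $O_{\mathbb P}(N^{-1/2}\log N)$. The rate $O_{\mathbb P}(1/N)$ is known for changes of marginal law in wide classes of dependent sequences [6]. Kernels as in (1.1), with a deterministic step exponent, are used in physics [16]. We know of no earlier result on locating a jump of $H$ at a stopping time, and of no exact almost sure constant for this problem.

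We treat one upward jump, of size $\Delta$, from a value other than $1/2$. The critical radius of the neighborhood turns out to be
$$\frac1{2\Delta N}\ \text{ for stopping times},\qquad \frac{\log\log N}{2\Delta N\log N}\ \text{ for times chosen in advance}.$$
Thus the dependence of $H$ on $B$, which plays no role in the rate of [2], changes the order of the answer once a jump is allowed.

Here is the idea behind the proofs. After $\tau$, the process is the sum of a new part and of a larger, analytic part coming from the rough past. The latter reveals where the rough past ended. However, with probability about $N^{-\Delta\delta}$, the noise makes the jump look as if it had occurred $\delta$ sampling steps earlier. A stopping time has about $N$ opportunities to wait for this event, which leads to $\delta=1/\Delta$. A time chosen in advance has only about $\log N$ of them, one for each scale. The contrast is analogous to that between fast and ordinary points of Brownian motion [12].

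Section 2 states the results. Section 3 constructs the filters on which the estimator rests, and Section 4 proves the upper bounds. Section 5 compares the laws of the data for two nearby jump times. Section 6 constructs the unfavorable stopping time and completes the proofs.

## 2 Statement of the main results

**Definition 2.1** *We say that $H$ satisfies condition (J) when*
$$H(s)=H_0(s)\mathbf 1_{\{s\le\tau\}}+H_1(s)\mathbf 1_{\{s>\tau\}},$$
*where:*

- *$\tau$ is a stopping time with values in $(0,1)$;*
- *$H_0$ and $H_1$ are continuous adapted processes, with values in $[\underline H,\overline H]$, which satisfy (1.2);*
- *the random variables $h_0:=H_0(\tau)$ and $h_1:=H_1(\tau)$ satisfy almost surely $h_0\ne1/2$ and $\Delta:=h_1-h_0>0$.*

An estimator $\hat\tau_N$ is a Borel function of $\mathbf X_N$, and an estimator $\hat H_N(t)$ is a Borel function of $(t,\mathbf X_N)$. We set
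$$\mathcal E_N(r):=\sup\big\{|\hat H_N(t)-H(t)|:\ t\in[0,1],\ |t-\tau|>r\big\}.$$

**Theorem 2.2** *Let $r_N:=1/N$.*

*(i) For every $\varepsilon>0$ there are estimators $\hat\tau_N$ and $\hat H_N$, depending only on $\varepsilon$, $\underline H$ and $\overline H$, with the following property. Whenever (J) holds, there is a deterministic $\beta>0$ such that, almost surely,*
$$\limsup_{N\to\infty}\frac{|\hat\tau_N-\tau|}{r_N}\le\frac{1+\varepsilon}{2\Delta}\qquad\text{and}\qquad\lim_{N\to\infty}N^\beta\,\mathcal E_N\Big(\frac{1+\varepsilon}{2\Delta}\,r_N\Big)=0.\tag{2.1}$$

*(ii) Let $H_0\equiv h_0$ and $H_1\equiv h_1$ be any constants with $0<h_0<h_1<1$ and $h_0\ne1/2$. In the filtration generated by the increments of $B$ and by auxiliary independent random variables, there is a stopping time $\tau\in[1/4,1/2]$ with the following property. For all sequences of estimators $\hat\tau_N$ and $\hat H_N$, which may use $h_0$ and $h_1$, and all $\varepsilon\in(0,1)$, one has almost surely*
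$$\limsup_{N\to\infty}\frac{|\hat\tau_N-\tau|}{r_N}\ge\frac1{2\Delta}\qquad\text{and}\qquad\limsup_{N\to\infty}\mathcal E_N\Big(\frac{1-\varepsilon}{2\Delta}\,r_N\Big)\ge\frac\Delta2.\tag{2.2}$$

We say that $\tau$ is *chosen in advance* when it is $\mathcal F_s$-measurable for every $s$. It is then independent of the increments of $B$, although $H_0$ and $H_1$ may still depend on them.

**Theorem 2.3** *Let $r_N:=\log\log N/(N\log N)$.*

*(i) Part (i) of Theorem 2.2 holds with this $r_N$, when (J) is supplemented by the assumption that $\tau$ is chosen in advance.*

*(ii) Part (ii) of Theorem 2.2 holds with this $r_N$, the time $\tau$ being now uniform on $[1/4,3/4]$ and independent of $B$.*

**Remark 2.4** *The two theorems use different estimators, neither of which needs to know $\Delta$. The proof of Theorem 2.2(ii) also shows that, for its stopping time, $N|\hat\tau_N-\tau|$ cannot tend to zero in probability. We do not treat downward jumps or the value $h_0=1/2$, and we do not optimize $\beta$.*

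The main ingredient of the upper bounds is a new family of generalized increments. Let $\phi_j(y):=L_j(2y)e^{-y}$, where $L_j$ is the Laguerre polynomial of degree $j$.

**Proposition 2.5** *For every $\varepsilon\in(0,1)$ there are constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $q\ge C_0$ and $x$ be real numbers, and let $n\ge C_0$ and $0\le j<n$ be integers. Then there is a real sequence $(a_k)_{k\in\mathbb Z}$, supported in $[x+qn/C_0,\,x+C_0qn]$, such that*
$$\sum_ka_k=0,\qquad\sum_k|a_k|\le e^{(1+\varepsilon)qn},\tag{2.3}$$
*and*
$$\Big|\sum_k\frac{a_k}{k-x+y/q}-\phi_j(y)\Big|\le\frac{e^{-c_0n}}{(1+|y|)^2}\quad\text{for all }y\ge-c_0n.\tag{2.4}$$

From now on $\ell:=\log N$, and $c,C$ are positive constants which may change from line to line. We often use the following consequence of the Burkholder-Davis-Gundy inequality: if $\int f^2\le b^2$ with $b$ deterministic, then
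$$\Big\|\int f\,dB\Big\|_{L^p(\Omega)}\le C_p\,b\quad\text{for all }p\ge1.\tag{2.5}$$
By Markov's inequality and the Borel-Cantelli lemma, polynomially many (in $N$) such integrals are almost surely bounded simultaneously by $N^{o(1)}b$.

## 3 Construction of the generalized increments

The goal of this section is to prove Proposition 2.5. We first choose the support of the filter. Its density solves a constrained equilibrium problem of the kind studied by Rakhmanov [13] and by Dragnev and Saff [8].

**Lemma 3.1** *For every $\eta\in(0,1)$ there is $C$ such that, for all $\lambda\ge C$ and $x\in\mathbb R$, some set $\mathcal K$ of integers in $[x+\lambda/C,x+C\lambda]$ satisfies, with $y_k:=\sqrt{k-x}$,*
$$\sum_{k\in\mathcal K}\frac1{y_k}\ge(1+\eta)\sqrt{2\lambda},\qquad\max_{k\in\mathcal K}\prod_{l\in\mathcal K\setminus\{k\}}\frac{y_l+y_k}{|y_l-y_k|}\le e^{(1+4\eta)\lambda}.\tag{3.1}$$

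**Proof of Lemma 3.1** For $u>0$ set $\nu(u):=1-\sqrt{(1-1/u)_+}$. Then $0<\nu\le1$ and $\int_0^\infty\nu(u)u^{-1/2}du=\pi$. For $z\ge0$ let
$$U(z):=\int_0^\infty\log\frac{\sqrt u+z}{|\sqrt u-z|}\,\nu(u)\,du.$$
The function $2i(z-\sqrt{z^2-1})$ belongs to the Hardy space $H^2$ of the upper half-plane. On the real line, its imaginary part is $2z\nu(z^2)$ and its real part is $2\sqrt{(1-z^2)_+}$. Hence
$$U'(z)=\mathrm{p.v.}\int_{\mathbb R}\frac{2w\nu(w^2)}{w-z}\,dw=2\pi\sqrt{(1-z^2)_+}.$$
Since $U(0)=0$, we get $U\le\pi^2/2$.

Let $\Lambda:=2(1+3\eta)\lambda/\pi^2$ and let $M$ be large. Define $u_1<u_2<\cdots$ in $[\Lambda/M,\Lambda M]$ by $\Lambda\int_{1/M}^{u_m/\Lambda}\nu=m$. These points are at least $1$ apart, so the integers $\lceil x+u_m\rceil$ are distinct. They form $\mathcal K$.

As $\lambda\to\infty$, the measures $\Lambda^{-1}\sum_{k\in\mathcal K}\delta_{(k-x)/\Lambda}$ converge weakly to $\nu\mathbf 1_{[1/M,M]}\,du$, uniformly in $x$. Since $\pi\sqrt\Lambda>(1+\eta)\sqrt{2\lambda}$, the first inequality in (3.1) holds once $M$, and then $\lambda$, are large.

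Each factor of the product in (3.1) is at most $C\Lambda/|l-k|$. So, for small $\vartheta>0$, the indices with $|l-k|\le\vartheta\Lambda$ contribute at most $C\Lambda\vartheta\log(1/\vartheta)$ to its logarithm. For the other indices, the logarithmic kernel may be truncated at the level $\log(C/\vartheta)$, which makes it continuous. They therefore contribute at most $\Lambda(\pi^2/2+o(1))=(1+3\eta+o(1))\lambda$, uniformly in $k$. It remains to take $\vartheta$ small. ■

We recall from [14] that the functions $\sqrt2\,\phi_j$ are orthonormal on $(0,\infty)$, that $|\phi_j|\le1$ there, and that
$$\sum_{j\ge0}\phi_j(y)t^j=\frac{e^{-\omega y}}{1-t},\qquad\omega:=\frac{1+t}{1-t},\quad|t|<1,\ y\in\mathbb C.\tag{3.2}$$
Let $j<n$. Cauchy's estimate on $|t|=1/2$ gives $|\phi_j(y)|\le2^ne^{-y/3}$ for $y\ge0$. For $0\le u\le n$, the explicit form of $L_j$ gives $|\phi_j(-u)|\le e^u\sum_m(2nu)^m/m!^2\le e^{4\sqrt{nu}}$. Considering separately $y\le8n$ and $y>8n$, we obtain
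$$|\phi_j(y-d)|\le Cn^2e^{4\sqrt{nd_+}}(1+y)^{-2}\quad\text{for }y\ge0,\ d\le n.\tag{3.3}$$

We can now construct the filter, by a variant of the Hermite-Walsh formula for rational interpolation [15].

**Proof of Proposition 2.5** Apply Lemma 3.1 with $\eta=\varepsilon/5$ and $\lambda=qn$. Set $z_k:=\sqrt{q/n}\,y_k$ and $S:=\sum_k1/z_k$. Then
$$q/C\le z_k\le Cq,\qquad\sqrt2(1+\eta)n\le S\le Cn.$$
Distribute the elements of $\mathcal K$ cyclically among three sets $\mathcal K_1,\mathcal K_2,\mathcal K_3$. On each of them $\sum1/z_k\ge n/3$, when $q$ and $n$ are large. Let
$$b_m(w):=\prod_{k\in\mathcal K_m}\frac{z_k-w}{z_k+w},\qquad G(w):=\frac1{w^3}\prod_{m=1}^3\Big(\frac1{b_m(w)}-1\Big).$$
The rational function $G$ vanishes at infinity, and its only poles are simple ones at the $z_k$. Hence
$$G(w)=\sum_k\frac{\gamma_k}{z_k-w},\qquad|\gamma_k|\le8z_k^{-2}e^{(1+4\eta)qn},\tag{3.4}$$
the bound being a consequence of (3.1).

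Let $F(w):=\phi_j(-nw^2)$. Fix $\kappa\in(0,1/2)$ with $\operatorname{artanh}\kappa\le(1+\eta/2)\kappa$, and let $\mathcal C$ be the upward line $\zeta=\sqrt2\kappa+iv$, $v\in\mathbb R$. We claim that
$$\int_{\mathcal C}(1+|\zeta|)\,\Big|\frac{F(\zeta)}{G(\zeta)}\Big|\,|d\zeta|\le Ce^{-2\eta\kappa n}.\tag{3.5}$$

On the circle $|t|=(1-\kappa)/(1+\kappa)$ one has $\operatorname{Re}\omega\ge\kappa$, $\operatorname{Re}(1/\omega)\ge\kappa$ and $|\omega|\le1/\kappa$. Maximizing over $v$ gives $\operatorname{Re}(\omega\zeta^2)\le2\kappa^2/\operatorname{Re}(1/\omega)\le2\kappa$. Expanding gives also $\operatorname{Re}(\omega\zeta^2)\le2\kappa+3|v|-\kappa v^2$. So Cauchy's estimate in (3.2) yields
$$|F(\zeta)|\le\kappa^{-1}e^{(4+\eta)\kappa n}\min\big\{1,e^{n(3|v|-\kappa v^2)}\big\}.$$
In particular $|F(\zeta)|\le\kappa^{-1}e^{-n|v|}$ for $|v|\ge V$, where $V\ge1$ depends only on $\kappa$.

On the other hand, for $z>0$,
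$$\Big|\frac{z-\zeta}{z+\zeta}\Big|\le\exp\Big(-\frac{2z\operatorname{Re}\zeta}{z^2+|\zeta|^2}\Big).$$
It follows that $(1-|b_m(\zeta)|)^{-1}\le C(1+|\zeta|^2)$ on $\mathcal C$. It also follows that $|b_1b_2b_3(\zeta)|\le e^{-(4+3\eta)\kappa n}$ for $|v|\le V$, when $q$ is large. Since $1/G=\zeta^3\prod_mb_m/(1-b_m)$, this proves (3.5).

For $k\in\mathcal K$ define
$$a_k:=\frac nq\,\frac{z_k\gamma_k}{\pi i}\int_{\mathcal C}\frac{F(\zeta)\,d\zeta}{G(\zeta)(z_k-\zeta)}.$$
These numbers are real, by symmetry. By (3.4) and (3.5) they satisfy the inequality in (2.3).

Write $y=-nw^2$, so that $k-x+y/q=(n/q)(z_k^2-w^2)$. When $y\ge-c_0n$ and $c_0\le\kappa^2$, either $w$ is imaginary, or $w$ is real and $|w|\le\sqrt{c_0}\le\kappa$. By (3.4),
$$\sum_k\frac{a_k}{k-x+y/q}=\frac1{2\pi i}\int_{\mathcal C}F(\zeta)\sum_\pm\frac{1-G(\pm w)/G(\zeta)}{\zeta\mp w}\,d\zeta.$$
Since $F$ is even, Cauchy's formula in the strip $|\operatorname{Re}\zeta|<\sqrt2\kappa$ reads
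$$F(w)=\frac1{2\pi i}\int_{\mathcal C}F(\zeta)\sum_\pm\frac{d\zeta}{\zeta\mp w}.$$
Moreover $|\zeta\mp w|\ge c(1+|w|)/(1+|\zeta|)$. So, by (3.5), the left side of (2.4) is at most
$$Ce^{-2\eta\kappa n}(1+|w|)^{-1}\max_\pm|G(\pm w)|.$$
For imaginary $w$, each $b_m(w)$ has modulus $1$ and argument at most $2S|w|$, so $|G(w)|\le\min\{2S,2/|w|\}^3$. For real $w$ we have $|G(w)|\le(3S)^3e^{9S|w|}$. As $1+|y|\le n(1+|w|)^2$, the left side of (2.4) is in both cases at most
$$Cn^5e^{(C\sqrt{c_0}-2\eta\kappa)n}(1+|y|)^{-2}.$$
This gives (2.4) for small $c_0$ and large $n$. Multiplying (2.4) by $y$ and letting $y\to\infty$ gives $\sum_ka_k=0$. ■

## 4 Asymptotic behavior of the estimator

In this section we assume (J) and prove part (i) of both theorems. A first, rough localization comes from the quadratic variations of [2].

**Lemma 4.1** *There are $\beta>0$ and estimators $\tilde\tau_N$, $\hat h_0$, $\hat h_1$ such that, almost surely, $|\tilde\tau_N-\tau|\le3N^{-1/2}$ for large $N$, and $\hat h_0-h_0$ and $\hat h_1-h_1$ are $o(N^{-\beta})$. Moreover, with any estimator $\hat\tau_N$ one can associate an estimator $\hat H_N$ such that $\mathcal E_N(|\hat\tau_N-\tau|)=o(N^{-\beta})$ almost surely.*

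**Proof of Lemma 4.1** Let $\theta:=N^{-1/2}$. Cut $[0,1]$ into $\lfloor1/\theta\rfloor$ windows $I_m=[m\theta,(m+1)\theta]$, the last one being extended up to $1$. Let $V_m$ be the mean of
$$\big(X((k+2)/N)-2X((k+1)/N)+X(k/N)\big)^2$$
over those $k\le N-2$ with $k/N\in I_m$. Let
$$\Psi(h):=\int_0^\infty\big(u^{h-1/2}-2(u-1)_+^{h-1/2}+(u-2)_+^{h-1/2}\big)^2du.$$
We use Lemmas 4.1 and 4.4 and inequality (3.15) of [2], with $L=2$ and $Q=1$. They show that, if $H$ is continuous, adapted and satisfies (1.2), then for some $\beta>0$, almost surely,
$$\max_m\Big|\frac{N^{2H(m\theta)}V_m}{\Psi(H(m\theta))}-1\Big|=o(N^{-\beta}).\tag{4.1}$$
This applies to the MAMPREs $X_0$ and $X_1$ whose Hurst functions are $H_0$ and $H_1$. Below we decrease $\beta$ whenever needed.

Let $m_\tau:=\lfloor\tau/\theta\rfloor$. In the windows with $m\le m_\tau-2$, the second differences of $X$ and $X_0$ coincide. In those with $m\ge m_\tau+2$, the second difference of $X-X_1$ at $k/N$ is an Itô integral over $s\le k/N-\theta$. Its integrand is bounded by
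$$CN^{-2}\max_{h\in\{\underline H,\overline H\}}(k/N-s)^{h-5/2}.$$
By (2.5), these differences are uniformly at most $N^{-1+o(1)}$, which is polynomially smaller than $N^{-\overline H}$. So (4.1) holds for $X$, with the maximum restricted to $|m-m_\tau|\ge2$.

Let $\check H_m$ minimize $|\log V_m+2h\ell-\log\Psi(h)|$ over $h\in[\underline H,\overline H]$. Since $\log\Psi$ is Lipschitz there, $\check H_m=H(m\theta)+o(N^{-\beta})$ uniformly in $|m-m_\tau|\ge2$.

Let $\hat m$ be the first $m$ with $|\check H_{m+1}-\check H_m|>1/\ell$. For large $N$ we have $m_\tau-2\le\hat m\le m_\tau+1$. We may thus take $\tilde\tau_N:=\hat m\theta$, $\hat h_0:=\check H_{\hat m-3}$ and $\hat h_1:=\check H_{\hat m+4}$.

Finally, set $\hat H_N:=\check H_m$ on $I_m$ when $m\le\hat m-3$ or $m\ge\hat m+4$. At the remaining points, set $\hat H_N(t):=\hat h_0$ if $t\le\hat\tau_N$, and $\hat H_N(t):=\hat h_1$ otherwise. The last assertion then follows from (1.2). ■

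Let $\mathcal L(Q):=\log Q$ in the case of Theorem 2.2, and $\mathcal L(Q):=\log\log Q$ in that of Theorem 2.3. In both cases $r_N=\mathcal L(N)/(N\ell)$. Fix $\varepsilon\in(0,1)$ and set, for large integers $i$,
$$Q_i:=(1+\varepsilon)^i,\qquad n_i:=\lceil\mathcal L(Q_i)^{3/4}\rceil,\qquad d_i:=(1+2\varepsilon)\mathcal L(Q_i)/n_i.$$

**Definition 4.2** *Let $i=i(N)$ be the largest integer such that*
$$Q_in_i\le(1-\varepsilon)(\hat h_1-\hat h_0)N\ell,$$
*and write $Q=Q_i$, $n=n_i$, $q=Q/N$. For $j<n$, and for $t\in Q^{-1}\mathbb Z$ with $|t-\tilde\tau_N|\le4N^{-1/2}$, let $(a_k)$ be the filter of Proposition 2.5 with $x=Nt$, and let*
$$Y_j(t):=q\,Q^{\hat h_0}\sum_ka_kX(k/N).$$
*Let $\hat t$ be the largest of these $t$ for which $\max_j|Y_j(t)|>n^5$. We set*
$$\hat\tau_N:=\hat t+d_i/(2Q).$$
*When some step of the construction is undefined, the estimators are set equal to $1/2$.*

Almost surely $qn\asymp\ell$, and both $q$ and $n$ tend to infinity. Write $X=X^-+X^+$, by splitting the integral (1.1) at $\tau$. The part $X^+$, coming from $s>\tau$, is negligible.

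**Lemma 4.3** *Almost surely, the contribution of $X^+$ to $Y_j(t)$ tends to $0$, uniformly in $j$ and $t$.*

**Proof of Lemma 4.3** For rational $h\in(0,1)$, insert the factor $\mathbf 1_{\{H_1(s)\ge h\}}$ in the integral defining $X^+$. By (2.5), the increments of the resulting process between consecutive sampling points are at most $N^{-h+o(1)}$. On the event $\{h<h_1\}$, this process agrees with $X^+$ at the rational points of a neighborhood of $\tau$.

Hence the oscillation of $X^+$ over the $O(\ell)$ consecutive sampling points spanned by a filter is at most $N^{-h_1+o(1)}$. By (2.3), its contribution to $Y_j(t)$ is at most $N^{h_0+(1-\varepsilon^2)\Delta-h_1+o(1)}$, which tends to $0$. ■

After $\tau$, the part $X^-$ is a Stieltjes transform. For a stopping time $\sigma\le1$, take a measurable version of
$$\mathcal X_\sigma(u):=\int\mathbf 1_{\{u<s\le\sigma\}}\frac{\cos(\pi H_0(s))}\pi(s-u)^{H_0(s)-1/2}\,dB(s).$$
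For $s<\min\{t,t'\}$ and $h\in(0,1)$, one has
$$(t-s)^{h-1/2}-(t'-s)^{h-1/2}=\frac{\cos\pi h}\pi\int_{-\infty}^s\Big(\frac1{t-u}-\frac1{t'-u}\Big)(s-u)^{h-1/2}du.$$
This is Euler's integral when $h<1/2$, and it extends by analyticity in $h$. Apply the stochastic Fubini theorem with the stopping times $\tau\wedge t''$, for rational $t''<\min\{t,t'\}$. We get, almost surely and for all rational $t,t'\in(\tau,1]$,
$$X^-(t)-X^-(t')=\int_{-\infty}^\tau\Big(\frac1{t-u}-\frac1{t'-u}\Big)\mathcal X_\tau(u)\,du.\tag{4.2}$$

For a function $\xi$ on $(0,\infty)$, let
$$\|\xi\|:=\int_0^\infty\frac{|\xi(y)|}{(1+y)^2}\,dy,\qquad Z_j(\xi,d):=\int_0^\infty\phi_j(y-d)\xi(y)\,dy.$$
Let $t_i(v)$ be the largest point of $Q_i^{-1}\mathbb Z$ not exceeding $v-d_i/Q_i$. The next lemma uses the translation invariance of the span of $\phi_0,\dots,\phi_{n-1}$, the property which also gives the exact law of the smallest eigenvalue of a square complex Wishart matrix [9].

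**Lemma 4.4** *Almost surely, for every large $i$, there is $v_i\in[\tau,\tau+Q_i^{-1-\varepsilon}]$ such that $\xi_i(y):=Q_i^{h_0}\mathcal X_\tau(v_i-y/Q_i)$ satisfies*
$$\|\xi_i\|\le2n_i^2,\qquad\max_{j<n_i}\big|Z_j\big(\xi_i,\,Q_i(v_i-t_i(v_i))\big)\big|\ge n_i^6/2.$$

**Proof of Lemma 4.4** Write $Q=Q_i$, $n=n_i$ and $\mu:=(1-\overline H)/2$. In the case of Theorem 2.2, let $\mathcal V_i:=Q^{-1-\varepsilon}\mathbb Z\cap[0,1]$. In that of Theorem 2.3, condition on $\tau$, so that it is deterministic, and let $\mathcal V_i:=\{\tau\}$. In both cases
$$\sum_i|\mathcal V_i|\,e^{-(1+3\varepsilon/2)\mathcal L(Q_i)}<\infty.\tag{4.3}$$

For $v\in\mathcal V_i$, define
$$h:=H_0(v-Q^{-\mu}),\qquad\tau_v:=\big(\tau\vee(v-Q^{-1-\varepsilon})\big)\wedge v,\qquad\xi^v(y):=Q^h\mathcal X_{\tau_v}(v-y/Q).$$
Let $W(r):=\sqrt Q\,(B(v)-B(v-r/Q))$ for $0\le r\le Q^{1-\mu}$, continued by an auxiliary independent Brownian motion. Then $W$ is a Brownian motion independent of $h$. We compare $\xi^v$ with
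$$\bar\xi^v(y):=\frac{\cos\pi h}\pi\int_0^y(y-r)^{h-1/2}\,dW(r).$$

Let first $y\le Q^{1-\mu}$. With $r=Q(v-s)$, the variable $\xi^v(y)$ is the integral against $\sqrt Q\,dB(s)$ of
$$\mathbf 1_{\{s\le\tau_v\}}\,\pi^{-1}\cos(\pi H_0(s))\,Q^{h-H_0(s)}(y-r)_+^{H_0(s)-1/2}.$$
One obtains $\bar\xi^v(y)$ by replacing $H_0(s)$ with $h$, and then $\tau_v$ with $v$. Here $|H_0(s)-h|\le\rho Q^{-\mu\gamma}$, and the second replacement only concerns $r\le Q^{-\varepsilon}$. So the mean value theorem and (2.5) give
$$\|\xi^v(y)-\bar\xi^v(y)\|_{L^p(\Omega)}\le C_p\big(Q^{-\mu\gamma}\log Q+Q^{-\varepsilon\underline H/2}\big)(1+y)^{\overline H}.$$
For $y>Q^{1-\mu}$, both variables have $L^p$ norm at most $C_p(Q+y)^{\overline H}$, and
$$\int_{Q^{1-\mu}}^\infty(Q+y)^{\overline H}y^{-2}dy\le CQ^{-\mu}.$$
By the inequalities of Minkowski and Markov and the Borel-Cantelli lemma, there is therefore $c>0$ such that, almost surely for large $i$,
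$$\max_{v\in\mathcal V_i}\|\xi^v-\bar\xi^v\|\le Q^{-c}.\tag{4.4}$$

Given $h$, the process $\bar\xi^v$ is Gaussian, so the $L^p$ norm of $\|\bar\xi^v\|$ is at most $C\sqrt p$. Taking $p=n^2$ gives, for large $i$,
$$\mathbb P\big(\|\bar\xi^v\|>n^2\big)\le e^{-n^2}\le e^{-\mathcal L(Q)^{3/2}}.\tag{4.5}$$

Next let $d:=Q(v-t_i(v))\in[d_i,d_i+1]$. Then $Z_j(\bar\xi^v,d)=\int_0^\infty\psi_j\,dW$, where
$$\psi_j(r)=\frac{\cos\pi h}\pi\int_0^\infty\phi_j(r+u-d)\,u^{h-1/2}du.$$
This is $e^{-r}$ times a polynomial. Comparing leading coefficients,
$$\psi_j-e^d\,\frac{\cos\pi h}\pi\,\Gamma(h+1/2)\,\phi_j\in\operatorname{span}(\phi_0,\dots,\phi_{j-1}).$$
So, when $|h-1/2|\ge1/n$, the conditional standard deviation of $Z_j$ given $h,Z_0,\dots,Z_{j-1}$ is at least $ce^d/n$. As $n\log n=o(\mathcal L(Q))$, we get for large $i$
$$\mathbb P\Big(|h-1/2|\ge1/n,\ \max_{j<n}|Z_j(\bar\xi^v,d)|\le n^6\Big)\le(Cn^7e^{-d})^n\le e^{-(1+3\varepsilon/2)\mathcal L(Q)}.\tag{4.6}$$

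By (4.3), almost surely for large $i$, the events in (4.5) and (4.6) occur for no $v\in\mathcal V_i$. Let $v_i$ be the smallest point of $\mathcal V_i$ which is at least $\tau$. For this point, $\tau_v=\tau$ and $Q^{h-h_0}\to1$. Also $|h-1/2|\ge1/n$ eventually, because $h_0\ne1/2$.

Finally, by (3.3) and (4.4), replacing $\bar\xi^v$ with $\xi^v$ changes $Z_j$ by at most $Cn^2e^{C\sqrt{\log Q}}Q^{-c}$, which tends to $0$. ■

**Proof of Theorems 2.2(i) and 2.3(i)** Let $N$ be large and $i=i(N)$. Since $v_i-t_i(v_i)=O(1/N)$, the point $t_i(v_i)$ is among those examined in Definition 4.2. For every examined $t\ge t_i(v_i)$, the filter only involves sampling points in $(\tau,1]$, and
$$d:=Q(v_i-t)\le d_i+1\le c_0n.$$
By (4.2) and the change of variable $u=v_i-y/Q$,
$$q\,Q^{h_0}\sum_ka_kX^-(k/N)=\int_0^\infty\sum_k\frac{a_k}{k-Nt+(y-d)/q}\,\xi_i(y)\,dy.$$
By (2.4), this differs from $Z_j(\xi_i,d)$ by at most $(1+n)^2e^{-c_0n}\|\xi_i\|$. Lemmas 4.1, 4.3 and 4.4 then give, uniformly in $j$ and in these $t$,
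$$Y_j(t)=(1+o(1))\,Z_j(\xi_i,d)+o(1).$$

At $t=t_i(v_i)$, the threshold $n^5$ is exceeded, by Lemma 4.4. For $t\ge v_i$ we have $d\le0$, and (3.3) gives $|Y_j(t)|\le Cn^4$. Hence $t_i(v_i)\le\hat t<v_i$, and
$$|\hat\tau_N-\tau|\le\frac{d_i/2+2}{Q_i}\le(1+o(1))\,\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,\frac{r_N}{2\Delta},$$
by the maximality of $i$. As $\varepsilon$ is arbitrary, this and Lemma 4.1 prove (2.1). ■

## 5 Laws of the data for two nearby jump times

From now on $h_0<h_1$ are constants, with $h_0\ne1/2$, and $K:=\lceil1/\Delta\rceil$. Unless otherwise stated, constants depend only on $h_0$ and $h_1$. Consider the vectors
$$g_s:=\big((k-s)_+^{h_0-1/2}\big)_{1\le k\le N},\qquad\tilde g_s:=\big((k-s)_+^{h_1-1/2}\big)_{1\le k\le N}.$$
For $1\le A\le N$ and $1\le x\le x'\le x+K$, let
$$\Sigma_{x,x'}:=A^2\int_0^xg_sg_s^\top ds+\int_{x'}^\infty\tilde g_s\tilde g_s^\top ds.$$
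Let $P_{x,x'}$ be the centered Gaussian law with this covariance, and $p_{x,x'}$ its density.

When $A=N^\Delta$ and $\tau=x/N$, the vector $(N^{h_1}X(k/N))_{1\le k\le N}$, minus the contribution of $s\le0$, has law $P_{x,x}$. The law $P_{x,x'}$, in which the noise is switched off between $x$ and $x'$, will link $P_{x,x}$ to $P_{x',x'}$. Set
$$D(x,x'):=\tfrac12\log\big(\det\Sigma_{x',x'}/\det\Sigma_{x,x'}\big)\ge0.$$

**Lemma 5.1** *The matrices $\Sigma_{x,x'}$ are invertible. There are $c>0$ and $C\ge1$ such that, for all Borel sets $F$,*
$$p_{x',x'}\ge e^{-D(x,x')}p_{x,x'},\qquad p_{x,x}\ge c\,p_{x,x'},\qquad P_{x,x'}(F)\ge c\,P_{x,x}(F)^C.\tag{5.1}$$
*Moreover, for $\eta\in(0,1)$, $0<\delta\le K$ and $N^\eta\le m\le N-K-1$,*
$$\int_m^{m+1}D(x,x+\delta)\,dx\le\delta(\log A+C_\eta).\tag{5.2}$$

Its proof requires the following lemma.

**Lemma 5.2** *Let $h,h'\in(0,1)$ and $r\in\mathbb N$. For each $s\in[-K-2,0]$ there is a function $f$ such that*
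$$\int_0^tf(u)(t-u)^{h-1/2}du=(t-s)^{h'-1/2}\quad\text{for all }t\ge1.$$
*Uniformly in $s$, it satisfies $|f(u)|\le C(1+u)^{h'-h-1}$, and $|f(u)|\le C_r(1+u)^{-r}$ if $h'=h$. There is also $f\in L^2(0,\infty)$ for which the left side equals $1$ at $t=1$ and $0$ for $t\ge2$.*

**Proof of Lemma 5.2** Choose a smooth function $\psi$ which vanishes on $(-\infty,1/4]$ and equals $(t-s)^{h'-1/2}$ on $[1,\infty)$. The difference $\psi_0:=\psi-(\cdot-s)_+^{h'-1/2}$ is supported in $[-K-2,1]$. By adding to $\psi$ a combination of fixed smooth functions supported in $(1/4,1)$, we make the moments of $\psi_0$ of order less than $r$ vanish. All of this can be done with bounds uniform in $s$.

Let $\alpha:=h+1/2$, and let $\Gamma(\alpha)f$ be the Riemann-Liouville derivative of $\psi$ of order $\alpha$. Then the required identity holds, and $f$ is bounded on $[0,2]$. For $u\ge2$,
$$\Gamma(\alpha)f(u)=\frac{\Gamma(h'+1/2)}{\Gamma(h'-h)}(u-s)^{h'-h-1}+\frac1{\Gamma(-\alpha)}\int\psi_0(t)(u-t)^{-\alpha-1}dt,$$
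where $1/\Gamma$ vanishes at the poles of $\Gamma$. The last integral is $O(u^{-r-\alpha-1})$, which gives both bounds.

For the final assertion, take for $\psi$ a smooth function supported in $(1/2,3/2)$ with $\psi(1)=1$. ■

**Proof of Lemma 5.1** Say that a vector $y$ has *cost* at most $b$ if
$$y=A\int_0^xf(s)g_s\,ds+\int_{x'}^\infty f(s)\tilde g_s\,ds\quad\text{with }\|f\|_{L^2}\le b.$$
Then $y$ lies in the range of $\Sigma_{x,x'}$, and $y^\top\Sigma_{x,x'}^{-1}y\le b^2$. When bounding costs we may regard the vectors as infinite sequences.

*Step 1: costs.* Let $k_0:=\lfloor x\rfloor$ and $k_1:=k_0+K+1\ge x'$. Since $h_0\ne1/2$, the functions $u\mapsto(k-u)^{h_0-1/2}$, $k_0\le k\le k_1$, have distinct branch points. They are thus linearly independent on $(k_0-1,k_0)$.

So a function $f$ on this interval can produce any prescribed coordinates $y_{k_0},\dots,y_{k_1}$, at cost $C\max|y_k|$, the earlier coordinates being zero. What it produces beyond $k_1$ is cancelled at a comparable cost by Lemma 5.2, used with origin $k_1$, $h=h_1$ and $h'=h_0$. Together with the last assertion of that lemma, this shows that
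$$\text{each basis vector }e_k\text{ with }k\ge k_0\text{ has cost at most }C.\tag{5.3}$$
For $k<k_0$, the first nonzero coordinate of $\int_{k-1}^kg_s\,ds$ is the $k$-th. Hence $\Sigma_{x,x'}$ is invertible.

Let $\chi(s):=1+(\lfloor s\rfloor+1-s)^{2h_1-1}$, which is periodic and locally integrable. For $s\in[x,x']$, the vector $\tilde g_s$ has cost at most $C\chi(s)^{1/2}$: use (5.3) for its coordinates up to $k_1$, and Lemma 5.2 for the others. Therefore
$$\operatorname{tr}\big(\Sigma_{x,x'}^{-1}(\Sigma_{x,x}-\Sigma_{x,x'})\big)\le C_1\int_x^{x'}\chi\le C_2.\tag{5.4}$$

*Step 2: proof of (5.1).* If two covariance matrices satisfy $\Sigma\ge\Sigma^\circ$, their centered Gaussian densities satisfy $p\ge(\det\Sigma^\circ/\det\Sigma)^{1/2}p^\circ$. This gives the first inequality.

Let $\lambda_k\ge0$ be the eigenvalues of the matrix in (5.4). Then $\prod(1+\lambda_k)\le e^{C_2}$, which gives the second. With $a:=1/(2C_2)$,
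$$\int\Big(\frac{p_{x,x}}{p_{x,x'}}\Big)^{1+a}dP_{x,x'}=\prod_k(1+\lambda_k)^{-a/2}(1-a\lambda_k)^{-1/2}\le\sqrt2,$$
and Hölder's inequality gives the third.

*Step 3: moving the jump by one step.* Let $\Lambda(x):=\log\det\Sigma_{x,x}$. We show that
$$\Lambda(x+1)-\Lambda(x)\le2\log A+C_\eta\quad\text{for }N^\eta\le x\le N-1.\tag{5.5}$$
Let $\Sigma'$ be $\Sigma_{x,x}$ without its last row and column. The noise on $(N-1,N)$ affects only the last coordinate, so $\det\Sigma_{x,x}\ge\det\Sigma'/(2h_1)$.

The first diagonal entry of $\Sigma_{x+1,x+1}$ is $A^2/(2h_0)$. Deleting its first row and column leaves $\Sigma'+R$, where $R$ is $A^2\int_{-1}^0g_sg_s^\top ds$ restricted to $N-1$ coordinates. Hence
$$\det\Sigma_{x+1,x+1}\le\frac{A^2}{2h_0}\,\det\Sigma'\,\exp\operatorname{tr}(\Sigma'^{-1}R).$$
It remains to see that $Ag_s$ has bounded cost for $s\in[-1,0]$, when $x'=x$.

Lemma 5.2, with $r\ge4/\eta$, gives $g_s=\int_0^\infty f(u)g_u\,du$ with $|f(u)|\le C_\eta(1+u)^{-r}$. The vector $A\int_0^xf(u)g_u\,du$ has bounded cost. The remainder is supported on the coordinates $k>x$, and each of them is at most $C_\eta AN^{3/2}x^{-r}\le C_\eta/N$ in absolute value. By (5.3) it has bounded cost too. This proves (5.5).

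*Step 4: proof of (5.2).* Let $\tilde\Lambda(x):=\Lambda(x)+C_1\int_0^x\chi$. By (5.4), $2D(x,x')\le\tilde\Lambda(x')-\tilde\Lambda(x)$. Since
$$\int_m^{m+1}\big(\tilde\Lambda(x+\delta)-\tilde\Lambda(x)\big)dx=\int_m^{m+\delta}\big(\tilde\Lambda(x+1)-\tilde\Lambda(x)\big)dx,$$
the bound (5.2) follows from (5.5). ■

The next lemma is the key to Theorem 2.2(ii). It provides an event, which can be recognized by time $x'$, on which the noise between $x$ and $x'$ seems to have been switched off.

**Lemma 5.3** *Let $0<\delta<1/\Delta$, $\eta:=(1-\Delta\delta)/2$ and $A=N^\Delta$. Let $W$ be a Brownian motion. For large $N$ there are $x\in[N^\eta,N^\eta+1]$ and an event $\mathcal A$ such that, with $x':=x+\delta$:*

*(a) $\mathcal A$ is determined by $(W(s))_{0\le s\le x'}$ and by auxiliary variables independent of $W$;*

*(b) $\varpi:=\mathbb P(\mathcal A)\ge N^{-\Delta\delta-o(1)}$;*

*(c) the conditional law, given $\mathcal A$, of $A\int_0^{x'}g_s\,dW(s)+\int_{x'}^N\tilde g_s\,dW(s)$ is at total variation distance $o(1)$ from $P_{x,x'}$.*

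**Proof of Lemma 5.3** A star denotes the quantities obtained with $A\ell$ in place of $A$. By (5.2), we can choose $x$ such that
$$D^*:=D^*(x,x')\le(\Delta\delta+o(1))\ell.$$
Set
$$T_0:=\ell^{-2}\Sigma^*_{x,x'},\qquad T:=\ell^{-2}\Sigma^*_{x',x'},\qquad R:=T-T_0\ge0,\qquad G:=\ell^{-2}\int_{x'}^\infty\tilde g_s\tilde g_s^\top ds.$$
The vector $U:=A\int_0^{x'}g_s\,dW(s)$ has covariance $T-G$. Add to it an auxiliary centered Gaussian vector with covariance $G$. The sum $Y$ has covariance $T$. Let $\mathcal A$ be the event that an auxiliary uniform variable on $[0,1]$ is less than
$$\exp\big(-\tfrac12Y^\top(T_0^{-1}-T^{-1})Y\big).$$
Then $\varpi=(\det T_0/\det T)^{1/2}=e^{-D^*}$, so (a) and (b) hold.

Given $\mathcal A$, the vector $Y$ is centered Gaussian with covariance $T_0$, and the conditional law of $U$ given $Y$ is unchanged. So $U$ is then centered Gaussian with covariance
$$T-G-(T-G)T^{-1}RT^{-1}(T-G).$$
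Since $\Sigma_{x,x'}=T_0-G+\ell^2G$, the conditional law in (c) is centered Gaussian with covariance $\Sigma_{x,x'}+E$, where
$$E:=GT^{-1}R+RT^{-1}G-GT^{-1}RT^{-1}G.$$

Change coordinates so that $T_0=I$, and write $\Sigma:=\Sigma_{x,x'}$. Then $G\le I\le\Sigma$ and $\ell^2G\le\Sigma$. So $\Sigma^{-1/2}$ has operator norm at most $1$, and $\Sigma^{-1/2}G$ at most $1/\ell$. Moreover $T=I+R$, and $(\lambda/(1+\lambda))^2\le\log(1+\lambda)$ for $\lambda\ge0$. So the Hilbert-Schmidt norm of $T^{-1}R$ is at most $\sqrt{2D^*}$. Consequently
$$\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_{HS}\le3\sqrt{2D^*}/\ell\longrightarrow0.$$
The Kullback-Leibler divergence between the two Gaussian laws thus tends to $0$, and Pinsker's inequality gives (c). ■

## 6 Final steps of the proofs of Theorems 2.2 and 2.3

It suffices to prove the first inequality in (2.2). Indeed, given $\hat H_N$, let $\hat\tau_N$ be the Lebesgue measure of $\{t\in[0,1]:\hat H_N(t)<(h_0+h_1)/2\}$. Then $\mathcal E_N(r)<\Delta/2$ implies $|\hat\tau_N-\tau|\le r$.

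**Proof of Theorem 2.2(ii)** The filtration contains from the start countably many independent auxiliary variables. We write $\mathbf X_N^\sigma$ for the data when the jump occurs at the stopping time $\sigma$.

*Step 1: construction of $\tau$.* We define increasing stopping times $\sigma_j$, each with finitely many values, together with integers $N_j$ and numbers $\varepsilon_j>0$. Start with $\sigma_0=1/4$, $N_0=1$ and $\varepsilon_1=1/8$.

Suppose that $\sigma_{j-1}$, $N_{j-1}$ and $\varepsilon_j$ are given. Let $\delta_j:=(1-2^{-j})/\Delta$, and let $N=N_j$ be a large multiple of $N_{j-1}$. Take $\eta,x,x',\varpi$ from Lemma 5.3 with $\delta=\delta_j$. From the first point of $N^{-1}\mathbb Z$ which is at least $\sigma_{j-1}$, lay out
$$M:=\lfloor(\varepsilon_jN-1)/\lceil x'\rceil\rfloor$$
consecutive blocks of length $\lceil x'\rceil/N$. Run through them in order, with fresh auxiliary variables in each. In the block starting at $b$:

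- stop at $b+x/N$ with probability $\varpi/(1+\varpi)$, independently of $B$;
- failing this, stop at $b+x'/N$ if $\mathcal A$ occurs for $W(s)=\sqrt N(B(b+s/N)-B(b))$.

Let $\sigma_j$ be the time of the first stop, or the end of the last block if there is none. By Lemma 5.3(a) it is a stopping time, and $\sigma_j\le\sigma_{j-1}+\varepsilon_j$. In each block, the two kinds of stop have the same probability $\varpi/(1+\varpi)$.

Since $M\varpi\ge N^{\eta-o(1)}$, we can choose $N_j$ so large that the probability of no stop, and the distance in Lemma 5.3(c), are both at most $1/j$.

Next choose $\varepsilon_{j+1}\le\min\{\varepsilon_j/2,1/(jN_j)\}$ so small that, for every stopping time $\sigma\in[\sigma_j,\sigma_j+2\varepsilon_{j+1}]$, the laws of
$$(\sigma_1,\dots,\sigma_j,\mathbf X_{N_j}^{\sigma})\quad\text{and}\quad(\sigma_1,\dots,\sigma_j,\mathbf X_{N_j}^{\sigma_j})\tag{6.1}$$
are within $1/j$ in total variation.

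To see that this is possible, note that for small $\varepsilon_{j+1}$ the sampling points after $\sigma_j$ stay at a fixed positive distance from $\sigma_j+2\varepsilon_{j+1}$. The two data vectors agree up to $\sigma_j$. Given $\mathcal F_{\sigma_j+2\varepsilon_{j+1}}$, their remaining coordinates are Gaussian with a common covariance, which is bounded below independently of $\varepsilon_{j+1}$. Their conditional means differ by $O(\sqrt{\varepsilon_{j+1}})$ in $L^2(\Omega)$, uniformly in $\sigma$.

The limit $\tau:=\lim_j\sigma_j$ is a stopping time with values in $[1/4,1/2]$, and
$$0\le\tau-\sigma_j\le2\varepsilon_{j+1}\le2/(jN_j).\tag{6.2}$$

*Step 2: one stage.* Fix a sequence of estimators, and let
$$E_j:=\{N_j|\hat\tau_{N_j}-\sigma_j|\ge\delta_j/2\}.$$
We claim that, for every event $S'$ determined by $(\sigma_1,\dots,\sigma_{j-1},\mathbf X^\tau_{N_j})$,
$$\mathbb P(S'\cap E_j)\ge c\big(\mathbb P(S')-3/j\big)_+^C-3/j,\tag{6.3}$$
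where $c$ and $C$ do not depend on $j$.

We modify the joint law of $(\sigma_1,\dots,\sigma_j)$ and the data three times, each time by at most $1/j$ in total variation. First, we replace $\mathbf X^\tau_{N_j}$ with $\mathbf X^{\sigma_j}_{N_j}$, using (6.1). Second, we condition on the occurrence of a stop at stage $j$. Third, we replace the law in Lemma 5.3(c) with $P_{x,x'}$.

Now condition on $\sigma_1,\dots,\sigma_{j-1}$, on the start $b$ of the block in which the stop occurs, and on $B$ up to time $b$. The two kinds of stop are equally likely. In both cases the data are the same function of a vector, whose law is $P_{x,x}$ for the first kind and $P_{x,x'}$ for the second. The event $S'$ says that this vector belongs to some Borel set $F$.

No number is at distance less than $\delta_j/(2N_j)$ from both possible values of $\sigma_j$. So, by (5.1), the conditional probability of $S'\cap E_j$ is at least
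$$\frac12\int_F\min\{p_{x,x},p_{x,x'}\}\ge c\,P_{x,x'}(F)\ge c\Big(\frac{P_{x,x}(F)+P_{x,x'}(F)}2\Big)^C.$$
The last bracket is the conditional probability of $S'$. Jensen's inequality now gives (6.3).

*Step 3: infinitely many stages.* Suppose that $S:=\bigcap_{j\ge j_0}E_j^c$ has positive probability for some $j_0$. Since the grids are nested, the $\sigma$-algebras generated by $(\sigma_1,\dots,\sigma_i,\mathbf X^\tau_{N_i})$ increase with $i$, and $S$ is measurable with respect to their limit. So, for any $\vartheta>0$, one of them contains an event $S'$ with $\mathbb P(S\triangle S')\le\vartheta$.

For large $j$, the inequality (6.3) applies to $S'$, while $S\cap E_j=\emptyset$. Letting $j\to\infty$ gives $\vartheta\ge c(\mathbb P(S)-\vartheta)_+^C$, which is false for small $\vartheta$.

Hence infinitely many $E_j$ occur almost surely. Since $\delta_j\to1/\Delta$, the inequality (2.2) follows from (6.2). Taking $S'=\Omega$ in (6.3) gives the assertion on convergence in probability in Remark 2.4. ■

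**Proof of Theorem 2.3(ii)** Fix $0<\vartheta<\vartheta'<1$. For large $j$, set
$$N_j:=(j!)^3,\qquad\ell_j:=\log N_j,\qquad\delta_j:=\frac{\vartheta\log\ell_j}{\Delta\ell_j},\qquad\tau_j:=\frac{\lfloor N_{j+1}\tau\rfloor}{N_{j+1}},$$
and
$$E_j:=\big\{|\hat\tau_{N_j}-\tau_j|\ge\delta_j/(2N_j)-1/N_{j+1}\big\}.$$
Since $\ell_j\sim3j\log j$, we have $1/N_{j+1}=o(r_{N_j})$. As $\vartheta$ is arbitrary, it suffices to show that infinitely many $E_j$ occur almost surely.

Suppose instead that $S:=\bigcap_{i\ge j_0}E_i^c$ has positive probability. Write $\mathbb P_t$ for the law given $\tau=t$, and let $S_j:=\bigcap_{j_0\le i<j}E_i^c$. The event $S_j$ is determined by $\lfloor N_j\tau\rfloor$ and $\mathbf X_{N_j}$.

Take $N=N_j$ and $A=N^\Delta$. Let $\mathcal G_j$ be the set of $t\in[1/4,3/4)$ for which $x:=Nt$ and $x':=x+\delta_j$ have the same integer part and satisfy $D(x,x')\le\vartheta'\log\ell_j$. By (5.2) and Markov's inequality, $\mathcal G_j$ fills a proportion at least $1-\vartheta/\vartheta'-o(1)$ of every sampling cell in $[1/4,3/4)$. Approximating $t\mapsto\mathbb P_t(S)^C$ in $L^1$ by nonnegative continuous functions, we deduce that
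$$\liminf_{j\to\infty}\int_{\mathcal G_j}\mathbb P_t(S)^C\,dt>0.\tag{6.4}$$

Let $t\in\mathcal G_j$ and $t':=t+\delta_j/N_j$. Given $B$ up to time $0$, the event $S_j$ corresponds to the same Borel set $F$ under $\mathbb P_t$ and under $\mathbb P_{t'}$. Each value of the data makes $E_j$ occur for at least one of $t$ and $t'$. By (5.1) and Jensen's inequality,
$$\mathbb P_t(S_j\cap E_j)+\mathbb P_{t'}(S_j\cap E_j)\ge\mathbb E\int_F\min\{p_{x,x},p_{x',x'}\}\ge c\,\ell_j^{-\vartheta'}\,\mathbb P_t(S_j)^C.$$
Integrate over $t\in\mathcal G_j$, and use $S\subset S_j$ and (6.4). We obtain, for some $c'>0$ and all large $j$,
$$\mathbb P(S_j\cap E_j)\ge c'(j\log j)^{-\vartheta'}.$$
These lower bounds have an infinite sum, whereas the events $S_j\cap E_j$ are pairwise disjoint. This contradiction completes the proof. ■
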